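# Stable laws for the finite-resolution $p$-leaders of multiplicative random wavelet series

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $p$-leader multifractal analysis, finite resolution is treated as a bias to be removed. We ask whether it also carries information. We answer for one-dimensional multiplicative random wavelet series, under a nonlattice condition and moment conditions on the multiplier. Let $j$ be the analysis scale and $J\le\infty$ the finest available scale. When $j$ and $J-j$ grow, at any relative speed, the normalized $p$-leader is asymptotically a power of a positive stable or Fréchet variable, whose index depends on the ratio $j/J$. This yields closed-form asymptotics for all cumulants and reveals a resolution cutoff with a Gaussian profile. We also obtain equivalents for the structure functions away from one critical order. At infinite resolution, the log-cumulants retain a single parameter of the model. At finite resolution, the second cumulant of one realization determines the whole law of the multiplier as $J\to\infty$, through an explicit inversion formula. Finally, we consider any random wavelet series whose log-leaders have finite moments and a mean that decays at most linearly in $j$. Its log-cumulants of order $m\ge2$ vanish whenever they exist.

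## I. Introduction

*Multifractal analysis.* The $p$-leader formalism describes the regularity of a signal through local $\ell^p$ norms of its wavelet coefficients [2]. Applications mostly use the cumulants $C(m,j)$ of the logarithms of these norms at scale $j$. Their slopes across scales are the log-cumulants $c_m$, and $c_2$ is the usual measure of multifractality.

*Finite resolution.* A $p$-leader involves infinitely many scales, whereas data stop at a finest scale $J$. Leonarduzzi, Wendt, Abry, Jaffard and Melot [1] conjectured that this truncation acts as a deterministic factor depending on $J-j$. Cumulants of order $m\ge2$ would then be unaffected.

*Random wavelet series.* One of the test models of [1] is the multiplicative random wavelet series (MRWS). Its coefficients have the marginal laws of a cascade, but are independent. For this model, [1] gives bounds on the structure functions which drift apart exponentially in $j$. The law of its truncated $p$-leaders is left undetermined, and so is what their cumulants measure.

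*Related works.* Aubry and Jaffard [3] computed the multifractal spectrum of random wavelet series. Esser, Lambert and Vedel [4] obtained the $p$-spectrum and, for $q>0$, the $p$-leader scaling function. These results concern exponents at infinite resolution. They contain the exponent $h$ found below and suggest that $c_2=0$. Ben Nasr, Halconruy and Jaffard [5] gave tail estimates for log-leaders in a class of random wavelet series, and proposed a log-concave model for them.

On the probabilistic side, the contribution of a single scale to a $p$-leader is a partition function of random energy type. Stable limits for such sums are known [6]–[9], and we use the same method of exponential tilting and Poisson approximation. For a fixed ratio $j/J$ beyond the cutoff, the last few scales dominate and convergence in law is close to those results. In general, the number of contributing scales ranges from order $1$ to order $\sqrt j$, and the stable index may tend to $0$. We need one estimate valid in all these regimes, together with convergence of moments.

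*Goals, contributions and outline.* We ask what the cumulants of truncated $p$-leaders measure, and whether removing the truncation loses information. Section II sets out the model and the hypotheses (H1)–(H2), which are assumed throughout Sections III and IV. Section III gives the asymptotic law of MRWS $p$-leaders as $j$ and $J-j$ tend to infinity. Section IV deduces that the finite-resolution second cumulant identifies the multiplier, while the infinite-resolution log-cumulants do not. Section V extends the vanishing of $c_m$, $m\ge2$, to general random wavelet series, under moment and growth conditions. Proofs are in the Appendix.

## II. $p$-leaders and random wavelet series

### A. Finite-resolution $p$-leaders

We work on the periodized unit interval. Let $e_{j,k}$ be the $L^1$-normalized wavelet coefficient attached to $\lambda_{j,k}=[k2^{-j},(k+1)2^{-j})$. Let $3\lambda_{j,k}$ be the union of this interval and its two neighbours. For $0<p\le\infty$ and $2\le j\le J\le\infty$, put

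$$
\ell_{j,k}=\Bigg(\sum_{n=j}^{J}2^{j-n}\sum_{\lambda_{n,k'}\subset3\lambda_{j,k}}|e_{n,k'}|^p\Bigg)^{1/p}.\tag{1}
$$

When $p=\infty$, this is the supremum of the $|e_{n,k'}|$, and $1/p=0$. Infinite resolution corresponds to $J=\infty$, with $j/J=0$.

### B. Structure functions and log-cumulants

Let $S(q,j)=\mathbb E[\ell_{j,k}^q]$, and let $C(m,j)$ be the $m$-th cumulant of $\ln\ell_{j,k}$. We write $\hat S$ and $\hat C$ for the same quantities computed from the empirical distribution of the $2^j$ leaders at scale $j$. For $J=\infty$, the log-cumulants are

$$c_m=\lim_{j\to\infty}\frac{C(m,j)}{\ln2^{-j}},$$

when the limit exists. The factor conjectured in [1] for $S(q,j)$ is $\gamma(j,\eta(p))^{q/p}$, where $\eta$ is the wavelet scaling function and

$$\gamma(j,y)=\sum_{l=0}^{J-j}2^{-ly}.$$

### C. Construction and hypotheses

A *random wavelet series* (RWS) has independent coefficients, identically distributed within each scale. It is *multiplicative* if

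$$|e_{n,k}|\overset{\mathcal L}{=}W_0W_1\cdots W_n,$$

where the factors are independent and positive, and $W_1,W_2,\dots$ are copies of a multiplier $W$. The model of [1] has $W_0=1$. The extra factor allows one to match the marginal laws of processes such as the multifractal random walk [10]. Put

$$K(q)=\mathbb E[W_0^q],\qquad \eta(q)=-\log_2\mathbb E[W^q],\qquad \tau(q)=\eta(q)+\frac qp-1 .$$

We make two hypotheses.

**(H1)** The law of $\ln W$ is not carried by an arithmetic progression.

**(H2)** For some $\varepsilon_0>0$ and some finite $q_0\in(0,p]$, both $W$ and $W_0$ have finite moments of orders $-\varepsilon_0$ and $q_0$, and $\tau(q_0)>0$.

Hypothesis (H1) holds for continuous $W$, as assumed in [1]. Since $\tau(p)=\eta(p)$, the usual condition $\eta(p)>0$ gives the inequality in (H2) with $q_0=p$. Hypothesis (H2) makes (1) finite almost surely, because the $\ell^p$ norm is at most the $\ell^{q_0}$ norm.

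### D. The effective order

The function $\tau$ is strictly concave and $\tau(0)=-1$. It therefore has a unique zero $\alpha$ in $(0,q_0)$, and $\tau'(\alpha)>0$. Define

$$D(q)=1+q\eta'(q)-\eta(q)=q\tau'(q)-\tau(q).$$

This is the value at $\eta'(q)$ of the Legendre spectrum of the coefficients,

$$\mathcal L_e(H)=\inf_q\big(1+qH-\eta(q)\big).$$

As $D'(q)=q\eta''(q)$, the function $D$ decreases on $[0,\alpha]$ from $1$ to

$$x_c=D(\alpha)=\alpha\tau'(\alpha)\in(0,1).$$

The *effective order* is

$$
\beta(x)=\begin{cases}\alpha,&0\le x\le x_c,\\ D^{-1}(x),&x_c\le x\le1.\end{cases}\tag{2}
$$

For given $j$ and $J$, we write $\beta=\beta(j/J)$ and

$$n_*=\min(J,\,j/x_c)=j/D(\beta).$$

The proofs show that $\ell_{j,k}$ is dominated by a few coefficients at scales close to $n_*$.

## III. The finite-resolution law of MRWS $p$-leaders

### A. Limit law and cumulants

For $0<a<1$, let $Z_a$ be the positive stable variable with $\mathbb E[e^{-tZ_a}]=e^{-t^a}$, and put $R_a=Z_a^{\,a}$. Let $R_0$ be a Fréchet variable, with $\mathbb P(R_0\le x)=e^{-1/x}$. For $0\le a<1$, one has [11]

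$$
\mathbb E[R_a^s]=\frac{\Gamma(1-s)}{\Gamma(1-as)},\qquad s<1.\tag{3}
$$

With $\mu=\tau'(\beta)\ln2$ and $\sigma^2=-\eta''(\beta)\ln2$, define

$$
u=\frac1{\sigma\sqrt{2\pi n_*}}\sum_{n=j}^{J}2^{(n_*-n)\tau(\beta)}\exp\Big(-\frac{\mu^2(n-n_*)^2}{2\sigma^2n_*}\Big),\tag{4}
$$

$$
B=2^{\,j/p-n_*\tau'(\beta)}\Big(\frac{3K(\beta)\,\Gamma(1-\beta/p)\,u}{\beta}\Big)^{1/\beta}.\tag{5}
$$

**Proposition 1.** *Consider an MRWS satisfying (H1)–(H2). Let $\min(j,J-j)\to\infty$, where $J=\infty$ is allowed.*

*(a) If $\beta/p\to a$, then $(\ell_{j,k}/B)^\beta$ converges in law to $R_a$.*

*(b) Uniformly for $q/\beta$ in compact subsets of $(-\infty,1)$,*

$$
S(q,j)\sim B^q\,\frac{\Gamma(1-q/\beta)}{\Gamma(1-q/p)}.\tag{6}
$$

*(c) Let $\gamma_E$ be Euler's constant and $\zeta_R$ the Riemann zeta function. Then*

$$
C(1,j)=\ln B+\gamma_E\Big(\frac1\beta-\frac1p\Big)+o\Big(\frac1\beta\Big),\tag{7}
$$

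$$
C(m,j)\sim(m-1)!\,\zeta_R(m)\Big(\frac1{\beta(j/J)^m}-\frac1{p^m}\Big),\qquad m\ge2.\tag{8}
$$

The proof occupies Appendices A and B.

*Remark 1.* By (8), the higher cumulants are governed by the ratio $j/J$. Truncation thus affects a fixed proportion $1-x_c$ of the available scales, including when $p=\infty$.

*Remark 2.* The condition $J-j\to\infty$ is needed. If $J-j=l$ is fixed, then $\ln\ell_{j,k}$ is within a constant of the largest of $3(2^{l+1}-1)$ independent log-coefficients. By the central limit theorem, its fluctuations are then those of a maximum of finitely many Gaussian variables.

### B. Structure functions of large order

Above the effective order, moments are produced by a single exceptionally large coefficient.

**Proposition 2.** *Assume (H1)–(H2). Fix $\varepsilon>0$, and fix $q>0$ such that $\mathbb E[W^q]$ and $K(q)$ are finite. As $j\to\infty$, uniformly over finite $J\ge j$ with $\beta(j/J)\le q-\varepsilon$,*

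$$
S(q,j)\sim3K(q)\,2^{-j\eta(q)}\;\gamma\Big(j,\ \eta(q)+\frac qp-1\Big).\tag{9}
$$

*If $\tau(q)>0$, the same equivalent holds for $J=\infty$.*

The proof is in Appendix C. Formula (9) replaces the bounds of [1, Prop. 3] by an equivalent. The function $\gamma$ of [1] does appear, with argument $\tau(q)$ and power $1$. At $q=p$ this is the conjectured factor.

### C. A single realization

**Proposition 3.** *Assume (H1)–(H2), and fix $m\geq 2$ and $s<1$. Almost surely, (7), (8) and the case $q=s\beta$ of (6) hold for $\hat C$ and $\hat S$ in both of the following limits:*

- *$J=\infty$ and $j\to\infty$;*
- *$J\to\infty$, uniformly for $(\ln J)^2\le j\le J-\ln J$.*

The proof is in Appendix D.

## IV. What the cumulants measure

The three consequences below concern an MRWS satisfying (H1)–(H2). They are proved in Appendix E.

### A. Infinite resolution

Put

$$h=\frac1\alpha-\frac1p,\qquad A=\frac{3K(\alpha)\,\Gamma(1-\alpha/p)}{x_c\ln2}.$$

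**Consequence 1.** *For $J=\infty$, the variable $2^{jh}\ell_{j,k}$ converges in law to $(AR_{\alpha/p})^{1/\alpha}$, and its moments of all orders $q<\alpha$ converge. Moreover $c_1=h$, $c_m=0$ for all $m\ge2$, and*

$$
\lim_{j\to\infty}C(2,j)=\frac{\pi^2}{6}\,c_1\Big(c_1+\frac2p\Big).\tag{10}
$$

Thus the log-cumulants, and the limits of all the $C(m,j)$ with $m\ge2$, depend on $W$ only through $\alpha$. Relation (10) ties the level of the second cumulant to the slope of the first, with no free parameter.

*Remark 3.* For $0<q<\alpha$, the scaling exponent is $qh=q\eta(\alpha)/\alpha<\eta(q)$, in line with [3], [4]. The equality between the two scaling functions stated in [1] therefore does not extend below $\alpha$.

*Remark 4.* Simon [12] proved that $\ln Z_a$ has a log-concave density if and only if $a\le1/2$. The limit law of the log-leaders is therefore log-concave exactly when $\alpha\le p/2$. For $p=\infty$ it is a Gumbel law, which supports the model of [5]. If $\alpha>p/2$, the law of $\ln\ell_{j,k}$ is not log-concave for any large $j$, since log-concavity passes to weak limits.

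### B. The resolution cutoff

Let $\Phi$ be the standard normal distribution function, and put $\kappa=\alpha\sqrt{-\eta''(\alpha)/\ln2}$.

**Consequence 2.** *(a) If $J\to\infty$ and $(x_cJ-j)/(\kappa\sqrt J)\to\xi\in\mathbb R$, then*

$$
2^{jh}\ell_{j,k}\ \longrightarrow\ \big(\Phi(\xi)\,A\,R_{\alpha/p}\big)^{1/\alpha}\quad\text{in law}.\tag{11}
$$

*(b) Let $p_1<p_2$ both satisfy (H2), and let $J=\infty$. The $p_1$-leader and the $p_2$-leader of the same interval, normalized as in Consequence 1, are asymptotically independent.*

In the window of width $\sqrt J$ around $j=x_cJ$, truncation acts on the limit law as a deterministic factor, as envisaged in [1]. That factor is $\Phi(\xi)^{1/\alpha}$. Its Gaussian shape has the same origin as the normal approximation to the time of ruin in risk theory [13].

### C. Recovering the model from the finite-resolution effect

**Consequence 3.** *Almost surely, for every $x\in(0,1)$,*

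$$
\lim_{J\to\infty}\hat C(2,\lfloor xJ\rfloor)=\mathcal C(x):=\frac{\pi^2}6\Big(\frac1{\beta(x)^2}-\frac1{p^2}\Big).\tag{12}
$$

*The function $\mathcal C$ is constant on $(0,x_c]$ and strictly increasing on $[x_c,1)$. Define*

$$
H(x)=\int_0^x\sqrt{\frac{6\,\mathcal C(y)}{\pi^2}+\frac1{p^2}}\;dy-\frac1p .\tag{13}
$$

*Then, for $x_c\le x<1$,*

$$
\mathcal L_e(H(x))=x,\qquad \eta(\beta(x))=1-x+\beta(x)H(x).\tag{14}
$$

*In particular, for a given $p$, the function $\mathcal C$ determines the law of $W$.*

This answers the question of the Introduction. For $p=\infty$, the standard deviation of the truncated log-leaders, integrated across scales and multiplied by $\sqrt6/\pi$, inverts the Legendre spectrum of the coefficients on $[x_c,1)$.

Formula (14) returns $\eta$ on $(0,\alpha]$. This is the range of positive orders where, by Remark 3, the infinite-resolution scaling function replaces $\eta$ by a chord. A perfect finite-resolution correction would turn $\mathcal C$ into the constant (10).

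## V. General random wavelet series

The vanishing of the higher log-cumulants does not depend on the multiplicative structure.

**Proposition 4.** *Consider any RWS, with $0<p\le\infty$ and $J=\infty$. Assume that $\ln\ell_{j,k}$ has finite moments of all orders for each $j\ge2$, and that $\liminf_jC(1,j)/j>-\infty$. For every $\varepsilon>0$, there is a set of scales of lower density at least $1-\varepsilon$ on which each $C(m,\cdot)$, $m\ge2$, is bounded. Hence $c_m=0$ for every $m\ge2$ for which it exists.*

The proof, in Appendix F, adapts an idea of Dekking and Host [14] for branching random walks: a bound on the drift of a maximum limits its dispersion.

*Remark 5.* Exceptional scales do occur. Let the coefficients vanish except at the scales $n=4^i$, where $\ln|e_{n,k}|$ is uniform on $[-2n,-n]$. For $p=\infty$ the hypotheses hold, and $C(2,j)$ is of order $j^2$ along $j=4^i$.

## VI. Conclusions

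Under (H1)–(H2), the truncated $p$-leaders of an MRWS are described asymptotically by one family of stable and Fréchet laws, indexed by $j/J$. For this model, the finite-resolution effect on the second cumulant identifies the multiplier, whereas the infinite-resolution log-cumulants retain one number.

Lattice multipliers and moments at the critical order $q=\beta$ have not been treated. The results are asymptotic, and we give no rates of convergence or simulations. The large parameter is $n_*-j$, which grows slowly when intermittency is weak. For example, $\eta(q)=0.8q-0.04q^2$ and $p=\infty$ give $x_c\approx0.93$, so $n_*-j\le0.08\,j$. In such a case the limits should not be expected to be accurate at usual sample sizes.

## Appendix

In Appendices A to E, constants $C,c>0$ do not depend on $j$ or $J$, and $f\asymp g$ means $cg\le f\le Cg$.

### A. Local estimates

Let $T_n=\ln(2^{-n/p}W_0\cdots W_n)$, so that

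$$\mathbb E[e^{sT_n}]=K(s)\,2^{-n(\tau(s)+1)}.$$

Let $\mathbb P_s$ be the law obtained by weighting with $e^{sT_n}/\mathbb E[e^{sT_n}]$. Under $\mathbb P_s$, the variable $T_n$ is a sum of independent terms: an initial one, and $n$ identically distributed steps. The steps have mean $-\mu_s=-\tau'(s)\ln2$ and variance $\sigma_s^2=-\eta''(s)\ln2$. On $[0,\alpha]$, the quantities $\mu_s$, $\sigma_s$ and $K(s)$ are bounded away from $0$ and $\infty$.

**Lemma 1.** *Fix $\delta>0$. Uniformly for $z\in\mathbb R$ and for $s$ in compact subsets of $(-\varepsilon_0,q_0)$,*

$$
\mathbb P_s\big(T_n+n\mu_s\in(z,z+\delta]\big)=\frac{\delta\,e^{-z^2/(2n\sigma_s^2)}}{\sigma_s\sqrt{2\pi n}}+o(n^{-1/2}).\tag{15}
$$

*Moreover, for large $n$, all $z$ and all $s\in[0,\alpha]$,*

$$
\mathbb P_s\big(T_n+n\mu_s\in(z,z+1]\big)\le Cn^{-1/2}e^{-|z|/\sqrt n}.\tag{16}
$$

*Proof.* Estimate (15) is Stone's local limit theorem [15]. We recall why it is uniform in $s$.

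The characteristic function $f_s(t)$ of a centered step is jointly continuous in $(s,t)$. By (H1), $|f_s(t)|<1$ for $t\ne0$. Also, $f_s(t)=1-\sigma_s^2t^2/2+O(|t|^3)$ uniformly in $s$. On any bounded range of $t$, it follows that $|f_s(t)|\le e^{-ct^2}$. The characteristic function of the initial term, evaluated at $t/\sqrt n$, tends to $1$ uniformly in $s$.

Let $g$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give, uniformly in $s$ and $z$,

$$\sqrt n\,\mathbb E_s[g(T_n+n\mu_s-z)]=\frac{e^{-z^2/(2n\sigma_s^2)}}{\sigma_s\sqrt{2\pi}}\int g+o(1).$$

The indicator of an interval lies between two such functions with arbitrarily close integrals [16]. This proves (15).

For (16), take $\theta=\pm n^{-1/2}$ with the sign of $z$, and write $\tilde T=T_n+n\mu_s$. The probability equals

$$\mathbb E_s[e^{\theta\tilde T}]\;\mathbb E_{s+\theta}\big[e^{-\theta\tilde T};\ \tilde T\in(z,z+1]\big].$$

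The first factor is bounded, by Taylor's formula. The second is at most $Cn^{-1/2}e^{-|z|/\sqrt n}$, by (15) at $s+\theta$. ∎

### B. Proof of Proposition 1

Put $\Delta=n_*-j$. The limit in the statement is equivalent to $\Delta\to\infty$, and all estimates below are for large $\Delta$.

*Reduction.* Index by $i$ the coefficients entering $\ell=\ell_{j,k}$. There are $3\cdot2^{n-j}$ of them at scale $n$. For such a coefficient put $V_i=2^{-n/p}|e_i|$. Then $\ln V_i$ has the law of $T_n$, and $\ell=2^{j/p}\|V\|_p$. Define

$$y_0=\frac1\beta\ln\frac{3K(\beta)u}{\beta},\qquad X_i=\big(V_i\,e^{\mu n_*-y_0}\big)^\beta,\qquad Y=\|X\|_{p/\beta}.$$

By (5), $(\ell/B)^\beta=Y/\Gamma(1-\beta/p)$.

Let $\rho=-\tau(\beta)\ln2\in[0,\ln2]$ and $w_n=e^{-\rho(n_*-n)}$. If $\rho>0$, then $n_*=J$. Hence $w_n\le1$ for all $n\le J$. Introduce the measure

$$U(dy)=\sum_{n=j}^Jw_n\,\mathbb P_\beta(T_n+\mu n_*\in dy).$$

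The relation $n_*D(\beta)=j$ reads $e^{\beta\mu n_*}=2^{j+n_*\tau(\beta)}$. Tilting therefore gives

$$\sum_i\mathbb P(\ln V_i+\mu n_*\in dy)=3K(\beta)\,e^{-\beta y}\,U(dy).$$

Consequently,

$$
N(t):=\sum_i\mathbb P(X_i>e^t)=e^{-t}\,\frac\beta u\int_{(0,\infty)}e^{-\beta z}\,U\Big(y_0+\frac t\beta+dz\Big).\tag{17}
$$

*Orders of magnitude.* Let $L=\min(1/\rho,\sqrt{n_*})$. We claim that

$$
n_*\asymp j,\qquad\beta^2n_*\asymp\Delta,\qquad1\le L\le\Delta,\qquad u\asymp\frac L{\sqrt{n_*}},\qquad|\beta y_0|\le\tfrac12\ln\Delta+C.\tag{18}
$$

The first relation holds because $j\le n_*\le j/x_c$. The second follows from

$$\Delta/n_*=1-D(\beta)=\int_0^\beta s|\eta''(s)|\,ds.$$

For the third, $L$ is bounded when $\beta\le\alpha/2$, and $\Delta\asymp n_*$ otherwise.

For the fourth, the sum in (4) is at most $C/\rho$ and at most $C\sqrt{n_*}$. Conversely, the interval $[n_*-L,n_*]$ lies in $[j,J]$ and contains at least $L/2$ integers. Each of them contributes at least $c$ to the sum. The last relation follows from $u/\beta\asymp L/\sqrt\Delta$.

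*The measure $U$ is almost flat.* We show that

$$
U((y,y+1])\le Cu\quad\text{for all }y\in\mathbb R,\tag{19}
$$

and that, for fixed $\delta\in(0,1]$,

$$
U((y,y+\delta])=\delta u\,(1+o(1))\quad\text{uniformly for }|y|\le\sqrt{n_*}\,\Delta^{-1/4}.\tag{20}
$$

We apply Lemma 1 at scale $n$ with $z=y+\mu(n-n_*)$. Fix $M\ge1$, and call a scale *distant* if $|n-n_*|>ML$.

Suppose first that $L=1/\rho$. By (16), scale $n$ contributes at most $Cw_n/\sqrt{n_*}$ to $U((y,y+1])$. Summing this geometric series gives (19). It also bounds the contribution of distant scales by $Ce^{-M}u$.

Suppose next that $L=\sqrt{n_*}$, so that $u\asymp1$. Put $v=\sqrt{\max(n_*-y/\mu,0)}$. Then $|z|/\sqrt n\ge\mu|\sqrt n-v|$, so scale $n$ contributes at most

$$Cn^{-1/2}e^{-\mu|\sqrt n-v|}.$$

The sum of $n^{-1/2}$ over those $n$ for which $\sqrt n$ lies in a given unit interval is uniformly bounded. This gives (19). For $y$ as in (20) and $\Delta$ large, we have $|v-\sqrt{n_*}|\le1$, and distant scales satisfy $|\sqrt n-\sqrt{n_*}|\ge M/3$. They therefore contribute at most $Ce^{-cM}u$.

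In both cases, distant scales also contribute at most $Ce^{-cM}u$ to (4). At most $2ML+1$ scales remain. For these, $n/n_*\to1$ and $y/\sqrt n\to0$. By (15), each of their terms in $U((y,y+\delta])$ equals $\delta$ times the corresponding term of (4), up to a uniform error $o(n_*^{-1/2})$. By (18), these errors sum to $o(u)$. Letting $M\to\infty$ proves (20).

*Exceedances.* Inserting (19) in (17) gives

$$
N(t)\le Ce^{-t}\quad\text{for all }t\in\mathbb R.\tag{21}
$$

It also shows that the range $z>(\ln\Delta)/\beta$ contributes $O(e^{-t}/\Delta)$ to $N(t)$.

On the remaining range, and for $|t|\le2\ln\Delta$, the point $y_0+t/\beta+z$ is $O(\sqrt{n_*/\Delta}\,\ln\Delta)$ by (18). So (20) applies. Cut this range into intervals of length $\delta$. On each of them, $e^{-\beta z}$ varies by a factor at most $e^{\alpha\delta}$. Letting $\Delta\to\infty$ and then $\delta\to0$, we obtain

$$
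N(t)=e^{-t}(1+o(1))\quad\text{uniformly for }|t|\le2\ln\Delta.\tag{22}
$$

The computation leading to (21), restricted to one scale $n$, gives

$$\mathbb P(X_i>e^t)\le Ce^{-t}\,2^{j-n}\,w_n/L$$

for each coefficient at that scale. If $n\ge j+\Delta/2$, then $2^{j-n}\le2^{-\Delta/2}$. If $n<j+\Delta/2$, then

$$w_n/L\le e^{-\rho\Delta/2}\max(\rho,n_*^{-1/2})\le\max(\Delta^{-1},n_*^{-1/2}).$$

Hence, for fixed $t$,

$$
\sup_i\mathbb P(X_i>e^t)\to0.\tag{23}
$$

*Convergence in law.* The $X_i$ are independent. By (22), (23) and the Poisson limit theorem, they converge as a point process on $(0,\infty]$ to a Poisson process $\Pi$ of intensity $x^{-2}dx$.

Fix a finite $r\in(1,p/\alpha]$, so that $\|\cdot\|_{p/\beta}\le\|\cdot\|_r$. By (21),

$$
\mathbb E\sum_iX_i^r\mathbf 1_{X_i\le x}\le Cx^{r-1},\qquad x>0,\tag{24}
$$

and the same bound holds for $\Pi$. Deleting the points below $\varepsilon$ thus changes the norms by $O(\varepsilon^{1-1/r})$ in $L^r$. The norm of a finite vector is jointly continuous in its entries and in the exponent, taken in $[1,\infty]$. So if $\beta/p\to a$, then $Y$ converges in law to $\|\Pi\|_{1/a}$.

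For $a=0$, this is the largest point of $\Pi$, which has the law of $R_0$. For $a>0$,

$$\mathbb E\exp\Big(-t\sum_{x\in\Pi}x^{1/a}\Big)=\exp\Big(-\int_0^\infty\big(1-e^{-tx^{1/a}}\big)\frac{dx}{x^2}\Big)=e^{-\Gamma(1-a)t^a}.$$

Hence $\|\Pi\|_{1/a}$ has the law of $\Gamma(1-a)R_a$. This proves (a).

*Upper tail.* By (21), (24) and Markov's inequality,

$$
\mathbb P(Y>x)\le N(\ln x)+x^{-r}\,\mathbb E\sum_iX_i^r\mathbf 1_{X_i\le x}\le C/x.\tag{25}
$$

*Lower tail.* We show that, for every $M$ and all sufficiently large $\Delta$,

$$
\mathbb P(Y\le e^{-t})\le C_Me^{-Mt},\qquad t\ge0.\tag{26}
$$

Let $\varepsilon_1=\varepsilon_0/(2\alpha)$, and take a coefficient $i$ at scale $\lfloor n_*\rfloor$. Taylor's formula, the relation $\mu=\mu_0+O(\beta)$ and (18) give

$$\ln\mathbb E[X_i^{-\varepsilon_1}]\le C(1+\beta^2n_*)+\varepsilon_1\beta y_0\le C_1\Delta.$$

For $t\ge2C_1\Delta/\varepsilon_1$, it follows that $\mathbb P(X_i\le e^{-t})\le e^{-\varepsilon_1t/2}$. There are at least $2^\Delta$ independent coefficients at this scale, and $Y\ge\sup_iX_i$. Thus

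$$\mathbb P(Y\le e^{-t})\le\exp(-2^{\Delta-1}\varepsilon_1t).$$

For $0\le t\le2C_1\Delta/\varepsilon_1$, relation (22) and the monotonicity of $N$ give

$$N(-t)\ge\tfrac12\min(e^t,\Delta^2)\ge ct^2.$$

By independence, $\mathbb P(Y\le e^{-t})\le e^{-N(-t)}\le e^{-ct^2}$. The two ranges together prove (26).

*Moments.* By (25) and (26), the variables $Y^s$ are uniformly integrable for $s$ in a compact subset of $(-\infty,1)$. So is every fixed power of $\ln Y$.

Consider a sequence along which $\beta/p\to a$ and $q/\beta\to s<1$. Then $\mathbb E[(\ell/B)^q]\to\mathbb E[R_a^s]$, and the cumulants of $\beta\ln(\ell/B)$ converge to those of $\ln R_a$. By (3) and the expansion

$$\ln\Gamma(1-s)=\gamma_Es+\sum_{m\ge2}\zeta_R(m)\frac{s^m}m,$$

these cumulants are $\gamma_E(1-a)$ for $m=1$, and $(m-1)!\,\zeta_R(m)(1-a^m)$ for $m\ge2$. Since $0\le\beta/p\le\alpha/p<1$, every sequence has a subsequence of this kind. This proves (b) and (c). ∎

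### C. Proof of Proposition 2

With $V_i$ as above, put $f_n(s)=-(j+n\tau(s))/s$ and

$$\Sigma_s=\sum_i\mathbb E[V_i^s]=3K(s)\sum_{n=j}^J2^{sf_n(s)}.$$

The right side of (9) is $2^{jq/p}\Sigma_q$. We must therefore show that $\mathbb E\|V\|_p^q\sim\Sigma_q$.

*Comparison of moments.* Fix $\varepsilon'\in(0,\varepsilon/2]$ with $\alpha+\varepsilon'<q_0$, and set $r=\beta+\varepsilon'$. Then $r<p$ and $r\le q-\varepsilon/2$. For $j\le n\le n_*$ and $r\le s<q$,

$$s^2f_n'(s)=j-nD(s)\ge n_*\min\big(D(\beta)-D(r),\,D(\beta)\big)\ge cj.$$

Hence $f_n(r)\le f_n(q)-c'j$ for these $n$.

Scales $n>n_*$ occur only when $\beta=\alpha$. In that case $\tau(r)>0$, so their total contribution to $\Sigma_r$ is at most $C$ times that of scale $j$. It follows that

$$
\Sigma_r^{1/r}\le C(Cj)^{1/r}\,2^{-c'j}\,\Sigma_q^{1/q}=o(\Sigma_q^{1/q}).\tag{27}
$$

*Lower bound.* Choose $t$ with $\Sigma_r^{1/r}=o(t)$ and $t=o(\Sigma_q^{1/q})$. The events that $V_i$ is the only variable exceeding $t$ are disjoint. By independence and Markov's inequality,

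$$\mathbb E\|V\|_p^q\ge(\Sigma_q-t^{q-r}\Sigma_r)(1-t^{-r}\Sigma_r)=(1-o(1))\,\Sigma_q.$$

*Upper bound.* If $q\le p$, then $\mathbb E\|V\|_p^q\le\Sigma_q$. If $q>p$, put $s=q/p$ and $Q=\sum_iV_i^p$. For every $\delta>0$ and all $x,y\ge0$,

$$(x+y)^{s-1}\le(1+\delta)x^{s-1}+C_\delta\,y^{s-1}.$$

Apply this in $Q^s=\sum_iV_i^pQ^{s-1}$, with $x=V_i^p$ and $y=Q-V_i^p$. Independence and Jensen's inequality give

$$\mathbb E[Q^s]\le(1+\delta)\Sigma_q+C_\delta\,\Sigma_p\,(\mathbb E[Q^s])^{1-1/s}.$$

Since $r<p<q$, Hölder's inequality and (27) give $\Sigma_p=o(\Sigma_q^{1/s})$. By the lower bound, the last term is then $o(\mathbb E[Q^s])$. Letting $\delta\to0$ proves (9) for finite $J$.

If $\tau(q)>0$, then $q>\alpha$. The estimate is then uniform over all finite $J$, and monotone convergence gives the case $J=\infty$. ∎

### D. Proof of Proposition 3

Let $G_k=\beta\ln(\ell_{j,k}/B)$. Let $f(G)$ be either a positive integer power of $G$, or $e^{sG}$. By (25) and (26), $\mathbb E|f(G_k)|^r$ is bounded for some $r\in(1,2]$.

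Each interval $3\lambda_{j,k}$ meets at most four others. The $G_k$ can therefore be split into five families of independent variables. The inequality of von Bahr and Esseen [17] states that

$$\mathbb E\Big|\sum_i\xi_i\Big|^r\le2\sum_i\mathbb E|\xi_i|^r$$

for independent centered variables and $1\le r\le2$. Applying it to each family gives

$$\mathbb P\Big(\Big|2^{-j}\sum_kf(G_k)-\mathbb E f(G_0)\Big|>\frac1j\Big)\le Cj^r\,2^{-j(r-1)}.$$

This bound is summable over $j$, and also over the pairs $(j,J)$ with $j\ge(\ln J)^2$. Cumulants are polynomials in the moments, so the result follows from the Borel–Cantelli lemma and Proposition 1. ∎

### E. Proof of Consequences 1 to 3

*Consequence 1.* For $J=\infty$, we have $\beta=\alpha$ and $n_*\tau'(\alpha)=j/\alpha$. The Riemann sum (4) tends to $1/\mu=\alpha/(x_c\ln2)$. Thus $B\sim A^{1/\alpha}2^{-jh}$, and Proposition 1 applies. Relation (10) follows from $\alpha^{-2}-p^{-2}=h(h+2/p)$.

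*Consequence 2(a).* Here $\beta\to\alpha$. It suffices to prove that $2^{jh}B\to(\Phi(\xi)A)^{1/\alpha}$. Note that $\kappa=\alpha\sigma_\alpha/\ln2=x_c\sigma_\alpha/\mu_\alpha$. Passing to subsequences, we distinguish two cases.

If $j\le x_cJ$, then $\beta=\alpha$ and $n_*=j/x_c$. Moreover $\mu(J-n_*)/(\sigma\sqrt{n_*})\to\xi$. Hence $\mu u\to\Phi(\xi)$, which gives the claim.

If $j>x_cJ$, then $\xi\le0$ and $n_*=J$. Since $D(\beta)=j/J$ and $D'(\alpha)=-\kappa\sigma_\alpha$, we have $\sigma\sqrt J\,(\alpha-\beta)\to|\xi|$. The Riemann sum (4) now gives

$$\mu u\to\frac1{\sqrt{2\pi}}\int_0^\infty e^{-|\xi|v-v^2/2}\,dv=e^{\xi^2/2}\,\Phi(\xi).$$

Expanding $0=\tau(\alpha)$ around $\beta$ gives

$$\big(\alpha J\tau'(\beta)-j\big)\ln2=J\big(\tau(\beta)+(\alpha-\beta)\tau'(\beta)\big)\ln2\ \longrightarrow\ \frac{\xi^2}2 .$$

The resulting factors $e^{\pm\xi^2/(2\alpha)}$ cancel in (5), which again gives the claim.

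*Consequence 2(b).* Use the indices $1$ and $2$ for quantities attached to $p_1$ and $p_2$. Since $\tau_1(q)>\tau_2(q)$ for $q>0$, we have $\alpha_1<\alpha_2$ and $x_{c,1}>x_{c,2}$. Choose $x$ strictly between these two values, and truncate both leaders at the scale $J'=\lfloor j/x\rfloor$.

For $p_1$, the truncation leaves $\beta$, $n_*$ and the limit of $u$ unchanged. By (7), the logarithm of the ratio of the full leader to the truncated one has mean tending to $0$. As it is nonnegative, the ratio tends to $1$ in probability.

For $p_2$, leaders increase with $J$, and $J'$ eventually lies below every window of part (a). Letting $\xi\to-\infty$ in (11) shows that the truncated leader is negligible in probability compared with the full one.

Thus, up to factors tending to $1$ in probability, the first leader depends only on scales $n\le J'$, and the second only on scales $n>J'$. These two sets of coefficients are independent.

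*Consequence 3.* The limit (12) follows from Proposition 3, and the shape of $\mathcal C$ from (2). The integrand in (13) is $1/\beta(y)$.

For $x>x_c$, differentiating $D(\beta(x))=x$ gives

$$\frac d{dx}\,\tau'(\beta(x))=\frac1{\beta(x)}.$$

Moreover $\tau'(\alpha)=x_c/\alpha=\int_0^{x_c}dy/\beta(y)$. Hence $H(x)=\eta'(\beta(x))$ on $[x_c,1)$, and (14) follows from the definition of $D$.

The function $\mathcal C$ determines $x_c$, $\beta$ and $H$. It therefore determines $\mathbb E[W^q]$ for $0<q\le\alpha$. A two-sided Laplace transform that is finite and known on an interval determines the law. ∎

### F. Proof of Proposition 4

Let $G_j=\ln(2^{-j/p}\ell_{j,k})$, with distribution function $F_j$ and smallest median $b_j$.

*Tail bounds.* An interval $3\lambda$ at scale $j$ is a disjoint union of $2^r$ intervals $3\lambda'$ at scale $j+r$. By (1), $G_j$ is therefore at least the maximum of $2^r$ independent copies of $G_{j+r}$. This gives

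$$F_j\le F_{j+r}^{\,2^r}.$$

In particular, $b_j$ is nonincreasing, and $G_j$ is stochastically smaller than $G_2$. Evaluating the inequality at the medians gives

$$
\mathbb P(G_j<b_{j+r})\le2^{-2^r}\quad(r\ge0),\qquad
\mathbb P(G_j>b_{j-r})\le1-2^{-2^{-r}}\le2^{-r}\quad(0\le r\le j-2).\tag{28}
$$

Since $\mathbb P(G_j\le b_j)\ge1/2$, we also have

$$\mathbb E[G_j]\le b_2+\mathbb E(G_2-b_2)^+-\tfrac12(b_2-b_j).$$

The hypothesis on $C(1,j)$ then yields a constant $c_0>0$ such that $b_2-b_j\le c_0j$ for all $j\ge2$.

*Good scales.* Fix $M\ge2c_0$. Call $j$ *good* if $|b_j-b_n|\le M|j-n|$ for all $n\ge2$.

If $j\le N$ and $n\ge2N$, this inequality is automatic, because $b_j-b_n\le c_0n\le2c_0(n-j)$. So every bad $j\le N$ is an endpoint of an interval $[n_1,n_2]\subset[2,2N]$ with

$$b_{n_1}-b_{n_2}>M(n_2-n_1).$$

From these intervals, extract a subfamily with the same union which covers no point more than twice. Each interval contains at most $2(n_2-n_1)$ integers. The number of bad scales up to $N$ is therefore at most

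$$\frac4M\,(b_2-b_{2N})\le\frac{8c_0N}M.$$

For $M$ large, the good scales have lower density at least $1-\varepsilon$.

*Moments.* For good $j$ and every integer $r\ge0$, (28) gives

$$\mathbb P(G_j<b_j-Mr)\le2^{-2^r},\qquad\mathbb P\big(\min(G_j,b_2)>b_j+Mr\big)\le2^{-r}.$$

The second event is empty when $r>j-2$. In addition, $(G_j-b_2)^+$ is stochastically smaller than $(G_2-b_2)^+$, which has moments of all orders. Every moment of $G_j-b_j$ is thus bounded over the good scales.

Cumulants of order $m\ge2$ are invariant under translation, so each $C(m,j)$ is bounded over these scales. Hence $C(m,j)/j$ tends to $0$ along an infinite set of scales, and $c_m=0$ whenever it exists. ∎
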